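# Facets and exact separation of the unsplittable flow arc-set polyhedron with arbitrarily many commodities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the facets of the unsplittable flow arc-set polyhedron, and the cost of separating them, depend on the number of commodities. For integer data, both are governed by one parameter $\Delta$, which is bounded in terms of the facility capacities and either the existing capacity or the largest demand. Once whole modules are split off from the large demands, every nontrivial facet has $O(\Delta\log\Delta)$ distinct coefficients, and these can be scaled to integers of $O(\Delta\log^2\Delta)$ bits. Both bounds hold for any number of commodities and are tight up to the logarithmic factors. Furthermore, with $|Q|$ commodities and $|T|$ facilities, a most violated facet can be computed exactly in $O(|T||Q|)+\Delta^{O(1)}$ arithmetic operations. For 0-1 knapsack polytopes with weights at most $\Delta$ and any right-hand side, we obtain the same coefficient bounds and a separation algorithm that is linear in the number of items.

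## 1 Introduction

In unsplittable capacitated network design, each commodity follows a single path and capacity is bought in whole modules. Let $Q$ be the set of commodities, with demands $a_q$, and let $T$ be the set of facilities, with module capacities $b_t$. On an arc with existing capacity $c$, the feasible decisions form the set
$$X=\big\{(x,y)\in\{0,1\}^{Q}\times\mathbb Z_+^{T}:\ a^\top x\le b^\top y+c\big\}.$$
Its convex hull $P$, the *unsplittable flow arc-set polyhedron*, is a standard source of cutting planes.

For splittable flow and one facility, the residual capacity inequalities and the trivial ones describe the convex hull [18], and they can be separated in linear time [1]. For unsplittable flow, several families of valid inequalities are known [1, 5, 13, 22], but they do not describe $P$ in general. Chen, Chen, Yang and Dai [6] therefore compute a most violated facet by linear programming. They obtain closed forms when one additional module accommodates all commodities, or all but any one of them. Otherwise they fix the variables that are at their bounds, generate rows, scale the cut to integers, and lift the fixed variables. A cut that needs a large denominator is discarded.

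The linear program of [6] has one variable for every fractional commodity. The usual estimate of its denominators also grows with that number. This raises a question: *for a given list of facilities, do additional commodities keep producing more complicated facets and harder separation problems?*

We show that for integer data they do not. Let $B$ and $B'$ be the largest and second largest capacity, with $B'=1$ if $|T|=1$. Let $a_{\max}$ be the largest demand, and put
$$\Delta=\max\Big\{B,\ \min\big\{a_{\max},\ \max\{c,0\}+BB'\big\}\Big\}.\tag{1}$$
Thus $\Delta\le\max\{B,a_{\max}\}$ for every $c$. If $c\le0$, then $\Delta\le B^2$ for arbitrary demands, and $\Delta=B$ for a single facility.

We bound the number of distinct coefficients of a facet, and their bit length, by nearly linear functions of $\Delta$. We also give instances in which both are $\Omega(\Delta)$. We then show that a most violated facet is determined by at most $4\Delta^2$ commodities, which can be identified in linear time once the facet's most economical facility is fixed. The other coefficients are obtained by copying, so no lifting problem has to be solved.

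To our knowledge, these results are new even for the 0-1 knapsack polytope. The general bounds on facet coefficients of integer hulls grow with the dimension [8]. Hammer and Peled [14] remove the dependence on the number of items when the *right-hand side* is bounded, and Weismantel [23] treats two distinct weights. Boyd's formulation of exact separation [3] has a size that grows with the product of the number of items and the right-hand side. For $n$ items with $\sigma$ distinct weights, Hojny and Roy [15] separate the lifted cover inequalities in time $O(\sigma^2n^{2\sigma})$. Like them, we rank the variables within each weight class.

For *optimization* with small weights, running times linear in the number of items are known [4, 7, 16, 19]. Our coefficient bound borrows two ideas from this literature: proximity to the linear relaxation [10, 19], and additive exchange arguments organized by the rank of an item in its weight class [7, 16]. Those algorithms find the relevant items from the objective function. In separation the objective function is the unknown, and the relevant items must be found from the fractional point.

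Sect. 2 collects the tools. Sect. 3 gives the upper and lower bounds on the coefficients, and Sect. 4 gives the algorithm. Sect. 5 concludes.

Throughout, $a_q$ and $b_t$ are positive integers, $c<\sum_q a_q$ is an integer, and $L=\log_2(2\Delta)$. We take $T=\{1,\dots,|T|\}$ and $b_1<\dots<b_{|T|}$, so $|T|\le\Delta$. This loses nothing, because facilities of equal capacity have equal coefficients in every nontrivial facet [6, Proposition 4] and can be merged. We write $X_{\rm LP}$ for the linear relaxation of $X$ and $e^q$ for a unit vector, and we set
$$a(I)=\sum_{q\in I}a_q,\qquad Q_g=\{q\in Q:a_q=g\},\qquad N_g(x)=\sum_{q\in Q_g}x_q .$$
For a pair $p=(x,y)$, $N_g(p)$ means $N_g(x)$.

## 2 Valid inequalities for the unsplittable flow arc-set polyhedron

In this section, we recall the separation problem, reduce large demands to small ones, and decompose the difference of two feasible points.

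### 2.1 Separation problem

We consider inequalities
$$\alpha^\top x\le\beta^\top y+\gamma .\tag{2}$$
The inequalities defining $X_{\rm LP}$ are called *trivial*. Let $\Pi$ be the polyhedron of all $(\alpha,\beta,\gamma)$ with $\beta_1=1$ for which (2) is valid for $P$. For $(\bar x,\bar y)\in X_{\rm LP}$, the separation problem of [6] is
$$\max\{\bar x^\top\alpha-\bar y^\top\beta-\gamma:\ (\alpha,\beta,\gamma)\in\Pi\}.\tag{3}$$
We use the following facts [6, Propositions 1 and 4, Lemma 1, Theorem 1].

- **(F1)** $P$ is full-dimensional. Every nontrivial facet (2) has $\beta>0$ and $0\le\alpha_q\le\lceil a_q/b_t\rceil\beta_t$ for all $q$ and $t$.
- **(F2)** Problem (3) is feasible and bounded, and each optimal vertex defines a facet of $P$.

Facets are extreme rays of the cone of valid inequalities. Hence a nontrivial facet, scaled so that $\beta_1=1$, is a vertex of $\Pi$. In particular, $(\bar x,\bar y)\in P$ if and only if the value of (3) is nonpositive.

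For $\beta\ge0$, define
$$\phi_\beta(s)=\min\{\beta^\top y:\ b^\top y\ge s,\ y\in\mathbb Z_+^T\},\qquad f_\beta(x)=\phi_\beta(a^\top x-c).$$
Inequality (2) is valid if and only if $\beta\ge0$ and
$$\alpha^\top x-\gamma\le f_\beta(x)\quad\text{for all }x\in\{0,1\}^Q.\tag{4}$$
A point of $X$ is *tight* if it satisfies (2) with equality, and a vector $x$ is tight if it satisfies (4) with equality. We call a valid inequality *two-sided* if, for every $q$, there is a tight vector with $x_q=0$ and one with $x_q=1$. Nontrivial facets are two-sided.

### 2.2 Large demands

For $\tau\in T$, let
$$C_\tau=\{\beta\ge0:\ b_t\beta_\tau\le b_\tau\beta_t\text{ for all }t\in T\},\qquad \Pi_\tau=\{(\alpha,\beta,\gamma)\in\Pi:\beta\in C_\tau\}.$$
Thus $\beta\in C_\tau$ means that facility $\tau$ is cheapest per unit of capacity, and $\Pi=\bigcup_\tau\Pi_\tau$. Put
$$k_q=\max\{0,\lceil(a_q-\Delta)/b_\tau\rceil\},\qquad a'_q=a_q-k_qb_\tau\in\{1,\dots,\Delta\}.\tag{5}$$
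The *$\tau$-reduced instance* has demands $a'$ and the same $b$ and $c$. We mark its objects with a prime. Part (i) below is the classical periodicity of knapsack functions [11].

**Proposition 1.** *Let $\beta\in C_\tau$.*

*(i) If $s>BB'$, then $\phi_\beta(s)=\phi_\beta(s-b_\tau)+\beta_\tau$.*

*(ii) We have $f_\beta(x)=f'_\beta(x)+\beta_\tau k^\top x$ for all $x\in\{0,1\}^Q$. Hence $(\alpha,\beta,\gamma)\mapsto(\alpha-\beta_\tau k,\beta,\gamma)$ is a linear bijection from $\Pi_\tau$ onto $\Pi'_\tau$, and it preserves the tight vectors.*

*Proof.* (i) The inequality "$\le$" is clear. Take a minimizer $y$ for $\phi_\beta(s)$ with as few modules of types other than $\tau$ as possible. Among any $b_\tau$ such modules, some nonempty subset has total capacity divisible by $b_\tau$. It could be replaced by modules of type $\tau$ at no greater cost. So there are fewer than $b_\tau$ such modules, and their total capacity is at most $BB'<s$. Therefore $y_\tau\ge1$, which gives "$\ge$".

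(ii) If some $a_q>\Delta$, then $\Delta=\max\{c,0\}+BB'$ by (1). Every $x$ with $x_q=1$ then has $a^\top x-c>BB'$. By (i), lowering $a_q$ by $b_\tau$ lowers $f_\beta(x)$ by $\beta_\tau x_q$. Repeating this step gives the identity, and the rest follows from (4). ∎

Proposition 1 allows us to work under the assumption

- **(S)** all demands and all facility capacities are at most $\Delta$.

Statements made under (S) use no other property of $\Delta$.

### 2.3 Exchanges between feasible points

The next lemma is standard; see Lambert [17]. A multiset of integers is *zero-sum free* if no nonempty submultiset has sum zero.

**Lemma 1.** *Let $Z$ be a finite multiset of nonzero integers in $[-D,D]$, where $D$ is a positive integer.*

*(a) If $Z$ is zero-sum free, it has fewer than $D$ positive terms or fewer than $D$ negative terms.*

*(b) If $Z$ is zero-sum free and its sum lies in $(-D,D]$, then $|Z|<2D$.*

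*(c) If $Z$ is a minimal nonempty multiset of sum zero, it has at most $D$ terms of each sign.*

*Proof.* Start from $0$. Add a positive term when the partial sum is nonpositive and a negative term otherwise, until no term of the required sign is left. All partial sums lie in $(-D,D]$.

If $Z$ is zero-sum free, the partial sums are distinct. Suppose the process stops for lack of a positive term. Then the last partial sum and those preceding the positive terms all lie in $(-D,0]$, so there are fewer than $D$ positive terms. The other case uses $(0,D]$. This proves (a).

For (b), append the remaining terms. They have one sign, so the partial sums move monotonically to the total. All $|Z|+1$ partial sums are therefore distinct elements of $(-D,D]$.

In (c), the process uses every term, and by minimality all partial sums before the last are distinct. At most $D$ of them lie in $(-D,0]$ and at most $D$ in $(0,D]$. ∎

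**Proposition 2.** *Assume (S), and let $p,\tilde p\in X$. Then $\tilde p-p$ is a sum of integer vectors $h^i$, called parts, such that*

*(i) $p+h^i\in X$ and $\tilde p-h^i\in X$, and each variable $x_q$ is changed by at most one part;*

*(ii) $\lVert h^i\rVert_1\le2\Delta$;*

*(iii) for each $g$, the numbers $N_g(h^i)$ lie in $[-\Delta,\Delta]$, and no two have opposite signs.*

*If $p$ and $\tilde p$ are tight for a valid inequality, then so is every $p+h^i$.*

*Proof.* Write the capacity constraint as
$$a^\top x-b^\top y+s=c,\qquad s\in\mathbb Z_+.\tag{6}$$
Go from $p$ to $\tilde p$ by *unit steps*, each moving one variable of (6) by one unit towards its final value. The *weight* of a step is the change it causes in the left-hand side of (6). The weights are nonzero, lie in $[-\Delta,\Delta]$, and sum to zero.

First form as many disjoint pairs as possible consisting of one increasing and one decreasing step in the same class $Q_g$. Then split the remaining steps into minimal families of weight zero. Each pair and each family gives a part, after the coordinate $s$ is dropped.

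Applying any set of steps of total weight zero to $p$ preserves (6) and the variable bounds, so (i) holds. After the pairing, the steps left in any one class have the same sign. Lemma 1(c) now gives (ii) and (iii). Finally, if both points are tight, no part increases $\alpha^\top x-\beta^\top y$, and the changes sum to zero. So every change is zero. ∎

## 3 Coefficients of the facets: upper and lower bounds

In this section, we determine up to logarithmic factors how complicated a facet can be for a given $\Delta$. The two propositions are proved in the appendix.

### 3.1 Upper bounds

**Proposition 3.** *Assume (S). For every two-sided valid inequality (2), the number of distinct pairs $(a_q,\alpha_q)$, $q\in Q$, is at most $73\Delta L$.*

Proximity alone allows $O(\Delta)$ coefficients in each of the $\Delta$ demand classes. Proposition 3 says that the average over these classes is only logarithmic. Combining it with the short parts of Proposition 2 gives our first main result.

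**Theorem 1.** *Let (2) be a nontrivial facet of $P$ with $\beta_1=1$. Choose $\tau$ with $\beta\in C_\tau$, and put $\alpha'=\alpha-\beta_\tau k$ with $k$ as in (5), so that $\alpha'_q=\alpha_q$ whenever $a_q\le\Delta$. Then*

*(i) the entries of $\alpha'$ take at most $73\Delta L$ distinct values;*

*(ii) there is a positive integer $\mu$ such that $\mu(\alpha,\beta,\gamma)$ is integral and*
$$\mu|\alpha'_q|\le2^{74\Delta L^2}\quad(q\in Q),\qquad \mu\beta_t\le2^{74\Delta L^2}\quad(t\in T).$$
*In particular, $\mu\le 2^{74\Delta L^2}$.*

*Proof.* The point $(\alpha,\beta,\gamma)$ is a vertex of $\Pi$, hence of $\Pi_\tau$. By Proposition 1, $(\alpha',\beta,\gamma)$ is a vertex of $\Pi'_\tau$ and is two-sided for the reduced instance. Group the commodities by the pair $(a'_q,\alpha'_q)$. By Proposition 3 there are $d\le73\Delta L$ groups, which proves (i).

Let $\mathcal H$ be the set of integer vectors $h=(h_x,h_y)$ with $\lVert h\rVert_1\le2\Delta$ and $\alpha'^\top h_x=\beta^\top h_y$. Let $V$ be the space of all $(\hat\alpha,\hat\beta)$ such that $\hat\alpha$ is constant on each group and
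$$\hat\alpha^\top h_x=\hat\beta^\top h_y\quad\text{for all }h\in\mathcal H.\tag{7}$$
We claim that $V$ is the line spanned by $(\alpha',\beta)$.

Otherwise $V$ contains a nonzero $(\hat\alpha,\hat\beta)$ with $\hat\beta_1=0$. By Proposition 2, the difference of two tight points of $X'$ is a sum of elements of $\mathcal H$. So $\hat\alpha^\top x-\hat\beta^\top y$ has the same value $\hat\gamma$ at all tight points. If $b_t\beta_\tau=b_\tau\beta_t$, then $b_t\hat\beta_\tau=b_\tau\hat\beta_t$ is one of the equations (7), because $b_t+b_\tau\le2\Delta$. Also $\beta>0$. Hence the direction $(\hat\alpha,\hat\beta,\hat\gamma)$ preserves every constraint of $\Pi'_\tau$ that is active at $(\alpha',\beta,\gamma)$. This is impossible at a vertex, and the claim follows.

With one unknown per group and per facility, system (7) therefore has rank $d+|T|-1<74\Delta L$. Its rows are integral and have $\ell_1$-norm at most $2\Delta$. By Cramer's rule and Hadamard's inequality, $V$ has an integer generator with entries of absolute value at most $(2\Delta)^{74\Delta L}=2^{74\Delta L^2}$. After a change of sign it equals $\mu(\alpha',\beta)$, where $\mu=\mu\beta_1$ is a positive integer. Then $\mu\alpha=\mu\alpha'+\mu\beta_\tau k$ is integral. So is $\mu\gamma$, because there is a tight integer point. ∎

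*Remark 1.* For fixed $\Delta$, only finitely many vectors $\beta$ and finitely many values $\alpha'_q$ occur over all instances. So all nontrivial facets are filled in from a finite list of coefficient tables. Also, the limit on denominators in [6, Sect. 4.3] can be chosen as a function of $\Delta$ alone so that no facet exceeds it.

### 3.2 Lower bounds

Both bounds are nearly attained with a single facility and no existing capacity.

**Proposition 4.** *For every integer $n\ge1$ there is an instance with $|T|=1$, $c=0$ and $a_{\max}<b_1=\Delta=300n+301$ that has a nontrivial facet $\alpha^\top x\le y_1+\gamma$ with the following properties.*

*(i) The entries of $\alpha$ take more than $n/2$ distinct values.*

*(ii) If $\mu>0$ and $\mu\alpha$ is integral, then $\mu\ge2^n/5$.*

Thus, over all numbers of commodities, the worst-case number of distinct coefficients lies between $\Omega(\Delta)$ and $O(\Delta\log\Delta)$. The worst-case common denominator lies between $2^{\Omega(\Delta)}$ and $2^{O(\Delta\log^2\Delta)}$.

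## 4 A linear-time exact separation algorithm

Theorem 1 does not say which commodity receives which coefficient. In this section, we read this information from $\bar x$. For each $\tau\in T$, we proceed in three steps.

1. **Preprocessing.** We reduce the demands and select at most $4\Delta$ commodities from each demand class.
2. **A compact linear program.** We optimize over $\Pi'_\tau$ with a linear program whose size depends only on $\Delta$.
3. **Copying.** Every other commodity takes the coefficient of a selected one.

Order $Q$ by nonincreasing $\bar x_q$, with ties broken by index, and call this order $\prec$. Among the optimal solutions of (3), minimize $\beta_2,\dots,\beta_{|T|}$ in turn, then minimize $\gamma$, and then maximize the $\alpha_q$ in the order $\prec$. Each stage is bounded, since
$$\beta\ge0,\qquad\gamma\ge-f_\beta(0),\qquad\alpha_q\le\gamma+f_\beta(e^q).$$
The outcome is a face consisting of one point, hence a vertex. We call it the *canonical solution*, and we use the same term for the other linear programs below.

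### 4.1 Preprocessing

In this subsection we assume (S) and fix $\beta\ge0$. We study the problem
$$\max_{\alpha,\gamma}\big\{\bar x^\top\alpha-\gamma:\ \alpha^\top x-\gamma\le f_\beta(x)\ \text{ for all }x\in\{0,1\}^Q\big\}\tag{8}$$
and its dual
$$\min\Big\{\sum_x\nu_xf_\beta(x):\ \sum_x\nu_xx=\bar x,\ \sum_x\nu_x=1,\ \nu\ge0\Big\}.\tag{9}$$
Both are feasible. Put $m_g=N_g(\bar x)$, and let $\alpha_{g,j}$ be the coefficient of the $j$-th element of $Q_g$ in the order $\prec$. We shall show that these coefficients need to change only at ranks $j$ close to $m_g$.

**Lemma 2.** *Let (2) be valid and two-sided. Suppose $Q_g$ is partitioned into nonempty sets $U$ and $V$ with $\min_{q\in U}\alpha_q>\max_{q\in V}\alpha_q$. Then $\big|N_g(x)-|U|\big|<\Delta$ for every tight $x$.*

*Proof.* A tight vector that contains an element of $V$ contains all of $U$, since otherwise a swap would violate (2). By two-sidedness, there are therefore tight points $p^-$ and $p^+$ with $N_g(p^-)<|U|<N_g(p^+)$. It suffices to show that $N_g(p^+)-N_g(p^-)\le\Delta$ for every such pair.

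The point $p^-$ omits some $q\in U$ and contains no element of $V$. The point $p^+$ contains all of $U$ and some element of $V$. Decompose $p^+-p^-$ by Proposition 2. If a part $h$ adds an element of $V$, then the tight point $p^-+h$ contains all of $U$. So $h$ adds every missing element of $U$, including $q$. Only one part adds $q$. That part therefore makes all the changes in $Q_g$, and $N_g(p^+)-N_g(p^-)=N_g(h)\le\Delta$. ∎

The next proof redistributes weight so as to decrease a convex potential, a device also used by Eisenbrand and Shmonin [9].

**Lemma 3.** *Problem (9) has an optimal solution $\nu$ such that $|N_g(x)-m_g|\le\Delta$ for all $g$ and all $x$ in the support of $\nu$.*

*Proof.* Choose an optimal $\nu$ minimizing $\Psi=\sum_x\nu_x\sum_gN_g(x)^2$. Since $m_g$ is the $\nu$-average of $N_g$, it suffices to show that $|N_g(\tilde x)-N_g(x)|\le\Delta$ for all $x,\tilde x$ in the support.

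Suppose this fails for some $g$. Extend $x$ and $\tilde x$ to points $p,\tilde p\in X$ with cheapest $y$-parts. Take a part $h=(h_x,h_y)$ of $\tilde p-p$ with $N_g(h)\neq0$. Move a small weight $\varepsilon$ from $x$ to $x+h_x$, and the same weight from $\tilde x$ to $\tilde x-h_x$. The constraints of (9) still hold. The objective does not increase, because $p+h$ and $\tilde p-h$ lie in $X$. The change in $\Psi$ is
$$-2\varepsilon\sum_{g'}N_{g'}(h)\,N_{g'}(\tilde p-p-h).$$
By Proposition 2(iii), every product is nonnegative. The product for $g'=g$ is positive, since $0<|N_g(h)|\le\Delta<|N_g(\tilde p-p)|$. This contradicts the choice of $\nu$. ∎

Let $W$ be the set of all $\alpha$ such that, for all $g$ and $1\le j<|Q_g|$,
$$\alpha_{g,j}\ge\alpha_{g,j+1},\qquad\text{with equality if }|j-m_g|\ge\Delta.\tag{10}$$
Let $\mathcal N=\{x\in\{0,1\}^Q:|N_g(x)-m_g|\le2\Delta\text{ for all }g\}$. The *local problem* is
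$$\max_{\alpha,\gamma}\big\{\bar x^\top\alpha-\gamma:\ \alpha\in W,\ \ \alpha^\top x-\gamma\le f_\beta(x)\ \text{ for all }x\in\mathcal N\big\}.\tag{11}$$
It restricts the variables of (8) and also drops constraints. Neither change affects the answer.

**Proposition 5.** *Problems (8) and (11) have the same value and the same canonical solution.*

*Proof.* Let $(\alpha,\gamma)$ be the canonical solution of (8), and let $v$ be its value. We first show that $\alpha\in W$.

If $\alpha_{g,j}<\alpha_{g,j+1}$, swap these two coefficients. This preserves feasibility and $\gamma$, does not lower the objective, and increases $\alpha$ lexicographically. So the coefficients in each class are nonincreasing.

The inequality is two-sided. Indeed, if no tight vector had $x_q=1$, we could perturb $\alpha_q$ in both directions. If none had $x_q=0$, we could perturb $\alpha_q$ and $\gamma$ by equal amounts in both directions. Neither is possible at a vertex.

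By complementary slackness, $\bar x$ is a convex combination of tight vectors. If $\alpha_{g,j}>\alpha_{g,j+1}$, Lemma 2 gives $|N_g(x)-j|<\Delta$ for each of them, and hence $|m_g-j|<\Delta$. Thus $\alpha\in W$, and $(\alpha,\gamma)$ is feasible for (11).

Now let $\nu$ be as in Lemma 3. Its support lies in $\mathcal N$, so every feasible solution $(\hat\alpha,\hat\gamma)$ of (11) satisfies
$$\bar x^\top\hat\alpha-\hat\gamma=\sum_x\nu_x(\hat\alpha^\top x-\hat\gamma)\le\sum_x\nu_xf_\beta(x)=v.$$
Hence (11) has value $v$, and its optimal solutions are tight on the support of $\nu$.

It remains to show that every optimal $(\hat\alpha,\hat\gamma)$ of (11) is feasible for (8). We use Graver's augmentation argument [12]. Extend a vector in the support of $\nu$ to a point $p\in X$ satisfying $\hat\alpha^\top x\le\beta^\top y+\hat\gamma$ with equality. If some $\tilde p\in X$ violated this inequality, then so would $p+h\in X$ for some part $h$ of $\tilde p-p$. By Lemma 3 and Proposition 2(iii), the $x$-part of $p+h$ lies in $\mathcal N$, a contradiction.

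So the optimal set of (11) is contained in that of (8) and contains its canonical solution. ∎

### 4.2 A compact linear program

We still assume (S), and we now write the constraints of (11) as a small system that is linear jointly in $\alpha$, $\gamma$ and $\beta\in C_\tau$. For each nonempty class put
$$\ell_g=\max\{0,\lceil m_g\rceil-2\Delta\},\qquad u_g=\min\{|Q_g|,\lfloor m_g\rfloor+2\Delta\}.$$
Then $1\le u_g-\ell_g\le4\Delta$, and $\mathcal N$ is given by $\ell_g\le N_g(x)\le u_g$ for all $g$. Call the first $\ell_g$ elements of $Q_g$ its *head*, and those of rank above $u_g$ its *tail*. The remaining commodities of all classes form the *core* $\bar Q$. It has at most $4\Delta^2$ elements and total demand at most $4\Delta^3$.

By (10), all coefficients in a head equal $\alpha_{g,\ell_g+1}$, and all coefficients in a tail equal $\alpha_{g,u_g}$. So $\alpha\in W$ is determined by its entries on the core.

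*Example 1.* Consider $\sum_{q=1}^{11001}x_q\le2y_1$, for which $\Delta=2$. Let $\bar x_q=0.9999$ for $q\le1001$, let $\bar x_q=0.00001$ otherwise, and let $\bar y_1=500.5$. No variable is at a bound, so the preprocessing of [6] fixes none. Here $m_1=1000.9999$, and the core is $\{998,\dots,1004\}$. Copying the core coefficients $(1,1,1,1,0,0,0)$ gives the left-hand side of the violated valid inequality $\sum_{q\le1001}x_q\le y_1+500$.

Among vectors with given counts $N_g(x)$, the function $f_\beta$ is constant. For $\alpha\in W$, the value $\alpha^\top x$ is largest when $x$ selects an initial segment of each class. Hence it suffices to impose the constraints of (11) for the vectors that are $1$ on all heads and $0$ on all tails. All these vectors lie in $\mathcal N$.

Let $k_0$ be the least nonnegative integer such that
$$\bar c=c-\sum_g g\,\ell_g+k_0b_\tau\ge-\Delta^2,$$
and put $\bar\gamma=\gamma-\sum_g\ell_g\,\alpha_{g,\ell_g+1}+k_0\beta_\tau$. Since $BB'\le\Delta^2$, we may apply Proposition 1(i) $k_0$ times. The constraints become
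$$\sum_{q\in\bar Q}\alpha_qx_q-\bar\gamma\le\phi_\beta\Big(\sum_{q\in\bar Q}a_qx_q-\bar c\Big)\quad\text{for all }x\in\{0,1\}^{\bar Q}.\tag{12}$$

As in [3], we express (12) by dynamic programming potentials. Number the core $1,\dots,r$. Let $R_i$ be the set of subset sums of $a_1,\dots,a_i$, with $R_0=\{0\}$. Set $\omega_{0,0}=0$ and $\sigma_s=0$ for $s\le0$, and require
$$\begin{aligned}
&\omega_{i,s}\ge\omega_{i-1,s},\quad\omega_{i,s+a_i}\ge\omega_{i-1,s}+\alpha_i &&(1\le i\le r,\ s\in R_{i-1}),\\
&\sigma_s\le\sigma_{s-b_t}+\beta_t &&(1\le s\le5\Delta^3,\ t\in T),\\
&\omega_{r,s}-\bar\gamma\le\sigma_{s-\bar c} &&(s\in R_r).
\end{aligned}\tag{13}$$
The first line forces $\omega_{r,s}$ to be at least the largest $\alpha$-value of a core subset of demand $s$. The second forces $\sigma_s\le\phi_\beta(s)$. The exact values satisfy both lines. Thus (13) has a solution $(\omega,\sigma)$ if and only if (12) holds.

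Let $\Lambda_\tau$ be the polyhedron defined by (13), the constraints (10) within the core, $\beta\in C_\tau$ and $\beta_1=1$. Its variables are $(\alpha_q)_{q\in\bar Q}$, $\beta$, $\bar\gamma$, $\omega$ and $\sigma$. It has $O(\Delta^5)$ variables and constraints, and its matrix has integer entries of absolute value at most $\Delta$. The full vector $(\alpha,\beta,\gamma)$ is a linear function of these variables.

### 4.3 The algorithm

> **Algorithm 1** (Exact separation)
>
> **Input:** the set $X$ and a point $(\bar x,\bar y)\in X_{\rm LP}$.
>
> 1. For each $\tau\in T$, perform Steps 2–4.
> 2. Form the $\tau$-reduced instance, and find its heads, tails and core. Write $\alpha'$ for its coefficient vector.
> 3. Over $\Lambda_\tau$, maximize $\bar x^\top(\alpha'+\beta_\tau k)-\bar y^\top\beta-\gamma$, breaking ties canonically.
> 4. Copy the coefficients to the heads and tails, and record $(\alpha'+\beta_\tau k,\beta,\gamma)$.
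> 5. Return the best recorded vector, breaking ties canonically.

Our second main result counts comparisons and roundings as arithmetic operations.

**Theorem 2.** *For rational $(\bar x,\bar y)\in X_{\rm LP}$, Algorithm 1 returns an optimal solution of (3) that defines a facet of $P$. It can be implemented with $O(|T||Q|)+\Delta^{O(1)}$ arithmetic operations on numbers of size polynomial in the input.*

*Proof.* Each $\Pi_\tau$ contains the scaled capacity inequality, so it has a canonical solution. The best of these is the canonical solution of (3), which defines a facet by (F2).

Fix $\tau$. The map of Proposition 1 respects the tie-breaking, because $\beta$ is fixed before $\alpha$. For fixed $\beta\in C_\tau$, the objective in Step 3 differs from $\bar x^\top\alpha'-\gamma$ by a constant. Optimizing over $\Pi'_\tau$ is then problem (8), and optimizing over $\Lambda_\tau$ is problem (11). By Proposition 5, the two values agree for every $\beta$. The two problems therefore select the same $\beta$, and then the same $(\alpha',\gamma)$. So Step 4 records the canonical solution over $\Pi_\tau$.

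For the running time, the classes and the numbers $m_g$ are found in $O(|Q|+\Delta)$ operations. Linear-time selection [2] separates heads, tails and core, so $Q$ is never sorted. The objective of Step 3 is assembled in $O(|Q|+\Delta)$ operations.

In the tie-breaking, only the $\prec$-first commodity attached to each core variable matters. Step 3 thus consists of $O(\Delta^2)$ linear programs. Tardos's algorithm [21] solves a linear program and its dual in a number of operations polynomial in the size of the constraint matrix alone, on numbers of size polynomial in the input. After each stage, we pass to the optimal face by turning the constraints with positive dual multipliers into equations. This introduces no new matrix entries, so Step 3 takes $\Delta^{O(1)}$ further operations.

Step 4 takes linear time. So does each comparison in Step 5, which only needs the first coordinate, in the tie-breaking order, where two vectors differ. Since $|T|\le\Delta$, the bound follows. ∎

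**Corollary 1.** *Let $K={\rm conv}\{x\in\{0,1\}^n:a^\top x\le c\}$, where $a_q$ and $c$ are integers with $1\le a_q\le c$, and let $\Delta=a_{\max}$.*

*(i) Every facet of $K$ has an integer normal vector with at most $73\Delta L$ distinct entries, each of absolute value at most $2^{74\Delta L^2}$.*

*(ii) In $O(n)+\Delta^{O(1)}$ operations, one can decide whether a rational point lies in $K$ and, if it does not, find a valid inequality that it violates.*

*Proof.* We may assume $c<\sum_qa_q$. Add one facility with $b_1=1$. Then (1) gives $\Delta=a_{\max}$, and $K\times\{0\}$ is the facet $y_1=0$ of $P$. Every facet of $K$ arises from another facet of $P$ by setting $y_1=0$. Trivial inequalities satisfy (i), and Theorem 1 covers the others. For (ii), check the trivial inequalities and then apply Theorem 2 to $(\bar x,0)$. ∎

*Remark 2.* Neither ingredient of (1) can be dropped. Every knapsack polytope is a face of an arc-set polyhedron with $B=1$, as above. It is also a face of one with no existing capacity: let $b_1$ exceed the knapsack capacity by one, add a commodity $0$ of demand $1$, and set $x_0=y_1=1$. So bounding only $B$, or only $c$, leaves separation NP-hard.

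## 5 Conclusion and future work

We have shown that, for integer data, the complexity of the facets of the unsplittable flow arc-set polyhedron is determined by $\Delta$, however many commodities there are. In the worst case, both the number of distinct coefficients and their bit length are $\Delta^{1+o(1)}$. For fixed $\Delta$, a most violated facet can be found in linear time, as for the single-facility splittable arc set.

Two questions remain. We do not know whether the logarithmic factors in Theorem 1 are needed. We have also not optimized the polynomial in Theorem 2 or run numerical experiments. In practice one would replace (13) by row generation on the core, and it would be useful to learn how small the core can be kept by enlarging it only when necessary.

## Appendix

We use Scherk's theorem [20]: if $U$ and $V$ are finite subsets of an abelian group, both contain $0$, and $u+v=0$ with $u\in U$, $v\in V$ only for $u=v=0$, then $|U+V|\ge|U|+|V|-1$. The following consequence is well known in zero-sum theory.

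**Lemma 4.** *Let $V_1,\dots,V_\rho\subseteq\mathbb Z/g\mathbb Z$ satisfy $\sum_i|V_i|\ge g$. Then some nonempty selection of at most one element from each $V_i$ has sum zero.*

*Proof.* Suppose not. Put $\Sigma_0=\{0\}$ and $\Sigma_i=\Sigma_{i-1}+(V_i\cup\{0\})$. Then $0\notin V_i$, and $0$ has only the trivial representation in each of these sums. Scherk's theorem gives $|\Sigma_i|\ge|\Sigma_{i-1}|+|V_i|$. Hence $|\Sigma_\rho|>g$, which is impossible. ∎

### Proof of Proposition 3

*1) Proximity.* Maximize $\alpha^\top x-\beta^\top y$ over $X_{\rm LP}$, written with the slack $s$ as in (6). Let $\lambda$ be an optimal multiplier of the equation. An optimal vertex has at most one fractional coordinate. Round it down to get an integer vector $z^0=(x^0,y^0,s^0)$. This vector respects the variable bounds and misses the equation by less than $\Delta$. Every variable with nonzero reduced cost is at the bound favoured by that cost. In particular, $x^0_q=0$ if $\alpha_q<\lambda a_q$, and $x^0_q=1$ if $\alpha_q>\lambda a_q$.

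Let $z$ be a tight point together with its slack, and consider the unit steps from $z^0$ to $z$. Remove a maximal family of total weight zero. By Lemma 1(b), fewer than $2\Delta$ steps remain. Undoing the removed steps in $z$ gives a point of $X$. It raises $\alpha^\top x-\beta^\top y$ by the sum of their absolute reduced costs, so by validity these costs are all zero. Hence fewer than $2\Delta$ commodities satisfy both $\alpha_q\ne\lambda a_q$ and $x_q\ne x^0_q$.

*2) Prices.* Choose one commodity for each distinct pair $(a_q,\alpha_q)$. At most $\Delta$ of the chosen commodities have $\alpha_q=\lambda a_q$. Let $S$ be either the set of those with $\alpha_q<\lambda a_q$ or the set of those with $\alpha_q>\lambda a_q$. It suffices to prove $|S|\le36\Delta L$.

Define the *price* of $q\in S$ as $w_q=|\alpha_q/a_q-\lambda|$. Elements of $S$ with equal demands have different prices. A *flip set* is a set $\{q\in S:x_q\neq x^0_q\}$ with $x$ tight. Flip sets have three properties.

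- **(P1)** Every flip set has fewer than $2\Delta$ elements.
- **(P2)** Every element of $S$ lies in some flip set.
- **(P3)** If $U$ is a flip set, there are no nonempty sets $I\subseteq U$ and $J\subseteq S\setminus U$ with $a(I)=a(J)$ and $\min_Iw>\max_Jw$.

Property (P1) was shown in 1), and (P2) follows from two-sidedness. If (P3) failed, complementing $x$ on $I\cup J$ would preserve $a^\top x$ and raise $\alpha^\top x$ by $\sum_Ia_qw_q-\sum_Ja_qw_q>0$, contradicting validity.

*3) Discarding the cheap elements.* For a power of two $D\le\Delta$, let $S_D=\{q\in S:D\le a_q<2D\}$. We shall prove
$$|S_D|\le2\Delta+5D+12DL.\tag{14}$$
We may assume $|S_D|>2\Delta+2D$. Let $\theta$ be the price of the $(2\Delta+2D)$-th cheapest element of $S_D$, and let $E=\{q\in S_D:w_q>\theta\}$. At most $D$ elements of $S_D$ have price $\theta$, so $|S_D\setminus E|\le2\Delta+3D$.

By (P1), every flip set $U$ misses at least $2D$ elements of $S_D\setminus E$. Suppose $U$ contained $2D$ elements of $E$. Apply Lemma 1(a), with bound $2D$, to their demands and to the negated demands of the missed elements. This produces sets $I$ and $J$ that contradict (P3). Hence
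$$|U\cap E|<2D\quad\text{for every flip set }U.\tag{15}$$

*4) Counting by rank.* Let $E_g=E\cap Q_g$, ranked by increasing price. By (P2), the last element of a nonempty $E_g$ lies in a flip set. By (P3), that set contains all of $E_g$. In particular, $|E_g|<2D$.

For an integer $\rho\ge1$, let $G_\rho=\{g:|E_g|\ge3\rho\}$. We claim that
$$|G_\rho|<4D/\rho.\tag{16}$$
Suppose not. Choose $g\in G_\rho$ whose element of rank $\rho$ has the largest price, and take a flip set $U\supseteq E_g$. The classes in $G_\rho$ contain at least $4D$ elements of rank at most $\rho$. By (15), more than $2D>g$ of these lie outside $U$.

For $i\le\rho$, let $V_i$ consist of those of rank $i$ that lie outside $U$. The demands in $V_i$ are distinct and differ by less than $D\le g$, so they are distinct modulo $g$. Lemma 4 gives a nonempty set $J\subseteq\bigcup_iV_i$ with $|J|\le\rho$ and $a(J)=jg$ for an integer $j$. Since $a(J)<2D\rho\le2g\rho$, we have $1\le j<2\rho$.

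Let $I$ consist of the elements of $E_g$ of ranks $\rho+1,\dots,\rho+j$. Then $I\subseteq U$ and $a(I)=a(J)$. By the choice of $g$, every price in $I$ exceeds every price in $J$. This contradicts (P3) and proves (16).

It follows that
$$|E|\le\sum_{g=D}^{2D-1}\Big(2+3\Big\lfloor\frac{|E_g|}{3}\Big\rfloor\Big)=2D+3\sum_{\rho=1}^{D}|G_\rho|\le2D+12D(1+\ln D)\le2D+12DL,$$
which gives (14). There are at most $L$ values of $D$, and their sum is less than $2\Delta$. Therefore
$$|S|\le2\Delta L+10\Delta+24\Delta L\le36\Delta L.\qquad∎$$

### Proof of Proposition 4

*1) The instance.* Put $M=5n+5$, $b_1=60M+1$ and $c=0$. Let
$$J_0=\{0,5,\dots,5n+5\},\qquad J_2=\{2,7,\dots,5n+2\},\qquad I=\{5k+3,\ 5k+6:\ 0\le k<n\}.$$
The commodities are:

- five *regular* commodities of demand $5M+j$ for each *offset* $j\in J_0\cup J_2$;
- one *selector* of demand $35M-5i$ for each $i\in I$;
- one commodity $0$ of demand $1$.

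Require equality in the valid inequalities $x_0\le1$, $x_0\le y_1$ and $a^\top x\le b_1y_1$. On the resulting face at most one selector is used, because each has demand above $30M$. Requiring exactly one selector therefore gives a bounded face $F_0$ of $P$.

An integer point of $F_0$ with selector $i$ uses regular commodities of total demand $25M+5i$. Four of them have demand at most $24M$, and six have demand at least $30M$. So exactly five are used, and their mean offset is $i$. Reducing the sum of the offsets modulo $5$ shows that they all lie in $J_0$ or all lie in $J_2$.

*2) A smaller face.* Let $\zeta$ be the piecewise linear function on $[2,5n+2]$ that interpolates
$$\zeta(5k+2)=2^k\quad(0\le k\le n),\qquad\zeta(5k)=-2^k\quad(1\le k\le n).$$
Each linear piece has one zero in its interior, and these zeros form the set $I$. The slope increases by $3\cdot2^{k-1}$ at $5k$, and it decreases at the other interior breakpoints. Put
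$$u(t)=\sum_{k=1}^n3\cdot2^{k-1}\max\{t-5k,0\}.$$
Then $u$ is convex with breakpoints in $J_0$, and $u-\zeta$ is convex with breakpoints in $J_2$.

Define a linear function $\xi$ of $(x,y_1)$ as follows. A regular commodity with offset $j$ has coefficient $u(j)$ if $j\in J_0$, and $u(j)-\zeta(j)$ if $j\in J_2$. Selector $i$ has coefficient $-5u(i)$. The other coefficients are zero. Since $\zeta$ vanishes on $I$, Jensen's inequality gives $\xi\ge0$ on $F_0$. So $F=F_0\cap\{\xi=0\}$ is a face of $P$.

Call an integer point of $F_0$ with selector $i$ *balanced* if it uses only the two neighbours of $i$ in $J_0$, or only its two neighbours in $J_2$. Both kinds exist for every $i\in I$, and all balanced points lie in $F$. In a balanced point, each of the two offsets is used between one and four times. Every offset occurs in some balanced point.

*3) Linear functions that are constant on $F$.* Consider any such function. Swapping copies in a balanced point shows that the five commodities with a common offset have a common coefficient. Let $\psi_0$ and $\psi_2$ be the piecewise linear interpolants of these coefficients on $J_0$ and $J_2$.

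Comparing the two kinds of balanced points with selector $i$ gives $\psi_0(i)=\psi_2(i)$. So $\psi_0-\psi_2$ is continuous, is linear on each piece of $\zeta$, and vanishes at the zero of that piece. Going from left to right, we obtain
$$\psi_0-\psi_2=\kappa\,\zeta\ \text{ on }[2,5n+2],\qquad\text{where }\kappa=\psi_0(2)-\psi_2(2).\tag{17}$$
The number $\kappa$ depends linearly on the function, and it equals $1$ for $\xi$.

*4) The facet.* Since $P$ is full-dimensional, the linear functions that are constant on $F$ are spanned by the normals of the facets containing $F$. Hence one of these facets has $\kappa\neq0$.

By (17), the slope of its $\psi_0$ changes by $3\cdot2^{k-1}\kappa$ at $5k$ for $k=1,\dots,n$. For a trivial inequality that is tight on $F$, the function $\psi_0$ is affine. So this facet is nontrivial, and by (F1) we may write it as $\alpha^\top x\le y_1+\gamma$ with $0\le\alpha_q\le1$ for all $q$.

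The $n+2$ values of $\psi_0$ on $J_0$ form a strictly convex or strictly concave sequence. No value occurs more than twice, which proves (i).

Evaluating (17) at $5n+2$ gives $2^n|\kappa|\le1$. If $\mu\alpha$ is integral, then
$$5\mu\kappa=\mu\big(3\psi_0(0)+2\psi_0(5)-5\psi_2(2)\big)$$
is a nonzero integer. Hence $\mu\ge1/(5|\kappa|)\ge2^n/5$, which proves (ii). ∎
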